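# Depth, kernel size and padding in convolutional coupling flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing flows for images are assembled from affine coupling layers whose scale and shift maps are convolutional networks. Koehler, Mehta and Risteski showed that a constant number of couplings reproduce any orientation-preserving $1\times1$ convolution. We ask what a $k\times k$ convolution costs. The couplings may use windows of any finite size, so counting parameters gives no lower bound.

We prove that the worst-case depth is $\Theta(k)$, uniformly in the number $2d\ge4$ of channels. If the input is padded to $2D$ channels, and the new channels must come out unchanged, the depth is $\Theta(1+kd^2/D^2)$. Thus padding saves a quadratic factor, and constant depth is reached when the channel count grows by a factor of order $\sqrt k$. Without padding the depth hierarchy is strict at every level: almost every alternating network of $N$ linear additive couplings with four-tap kernels has no representation with $N-1$ couplings, even smooth nonlinear ones.

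## 1 Introduction

An affine coupling layer updates half of the channels using the other half, so a flow needs some way to mix the halves. Glow (Kingma and Dhariwal, 2018) uses invertible $1\times1$ convolutions, and later architectures use invertible convolutions with larger kernels (Hoogeboom et al., 2019). Koehler, Mehta and Risteski (2020) proved that the first device saves at most a constant factor in depth, since every matrix of positive determinant is a product of at most 47 linear couplings.

Their theorem also applies to a spatial convolution, viewed as one large matrix. But the resulting couplings need not be local or share weights across pixels, so a convolutional flow cannot in general implement them. The $1\times1$ case is special, because one factorization can be repeated at every pixel.

In this paper we determine how the depth grows with the kernel size when the couplings are convolutional. We also determine how much of it is saved by Gaussian padding, which the same authors found experimentally to improve conditioning.

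## 2 Related Work

For dense linear couplings (Dinh et al., 2014, 2016), Urschel (2023) obtained the optimal count of six block unitriangular factors for matrices of determinant one. Draxler et al. (2022) studied how quickly couplings whiten data. Lee et al. (2021) used Gaussian padding to approximate log-concave distributions by well-conditioned flows. These results impose no convolutional structure.

In signal processing, additive convolutional couplings are called lifting steps. For two channels in one dimension, the Euclidean algorithm finds a lifting factorization (Daubechies and Sweldens, 1998). Suslin (1977) proved that elementary matrices generate $SL_n$, $n\ge3$, over polynomial and Laurent polynomial rings in any number of variables over a field. Park and Woodburn (1995) made the polynomial case algorithmic. We know of no earlier bound in two variables that is linear in the degree and independent of $n$.

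The closest work to our lower bound is that of van der Kallen (1982), who showed that $SL_3(\mathbb C[z])$ has unbounded word length in elementary matrices. Erovenko (2004) gave an explicit version; see Kunyavskiĭ et al. (2022) and Huang and Kutzschebauch (2025) for surveys. The idea of detecting word length through $K_2$ and differential forms is van der Kallen's. We use it to obtain the exact depth of a generic network and the sharp dependence on the number of channels. Our formula for the 2-form is the fusion formula of Alekseev et al. (1998), and related forms on alternating unipotent products appear in Boalch (2014). Other borrowed ideas are credited where they are used.

## 3 Overview of Results

### 3.1 Convolutional Coupling Networks

A signal with $n$ channels is a map $\mathbb Z^m\to\mathbb R^n$; images have $m=2$. A convolution is an $n\times n$ matrix over
$$R=\mathbb R[z_1^{\pm1},\dots,z_m^{\pm1}],$$
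where $z_i$ is the shift in direction $i$. It has *kernel size at most $k$* if all its exponents lie in one translate of $\{0,\dots,k-1\}^m$. Write $T^*(z)=T(z^{-1})^\top$. Applying $T$ to Gaussian white noise gives the stationary Gaussian field with covariance $TT^*$.

**Definition 1.** Split $2d$ channels into two fixed halves. A *convolutional coupling block* is a map
$$(x_1,x_2)\mapsto(x_1,\ x_2\odot s(x_1)+t(x_1)),$$
or the same map with the halves exchanged. Here $s>0$ and $t$ are computed at every site by the same $C^1$ functions of the values of $x_1$ in a finite window around that site. The *linear* blocks are
$$\begin{bmatrix}I&0\\X&B\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}B&X\\0&I\end{bmatrix},$$
with $X\in R^{d\times d}$ and $B$ a positive real diagonal matrix. They are *additive* if $B=I$.

For $T\in R^{2d\times2d}$ and $D\ge d$, let $T^{(D)}$ act as $T$ on the original channels and as the identity on $D-d$ new channels in each half. Let $\operatorname{depth}_D(T)$ be the least number of blocks whose composition is $T^{(D)}$.

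As in Koehler et al. (2020), nonlinear blocks do not reduce this number. Indeed, differentiate a representation at the zero signal. Every hidden signal is then constant in space, so the derivative of every block is a linear block.

In particular, the depth is finite only if $\det T$ is a positive constant. We call such $T$ *admissible*. A convolution whose inverse also has a finite kernel has a monomial determinant. It therefore becomes admissible after one channel is shifted and possibly negated. This covers all orthogonal convolutions.

Throughout, $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants.

### 3.2 The Effect of Kernel Size on Depth

**Question 1:** Can a deep linear convolutional coupling network be replaced by a shallower one with larger windows?

For $1\times1$ kernels, every depth collapses to a constant. With four taps, typically not a single block can be saved.

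**Theorem 1 (Depth lower bound).** *Let $m,d,N\ge1$. Let $T=E_1\cdots E_N$ be a product of alternately lower and upper additive blocks, with off-diagonal parts*
$$X_j=X_{j,0}+X_{j,1}z_1+X_{j,2}z_1^2+X_{j,3}z_1^3 .$$
*Suppose the $4Nd^2$ real weights are algebraically independent over $\mathbb Q$. Then for every $D\ge d$, every linear coupling network $G$ on $2D$ channels with $GG^*=T^{(D)}(T^{(D)})^*$ has at least*
$$\frac{Nd^2}{D^2}-\frac1{2D}$$
*blocks. In particular, $\operatorname{depth}_D(T)$ is at least this large, and $\operatorname{depth}_d(T)=N$.*

**Remark.** The hypothesis holds for almost all weights. The weights can be arbitrarily small, so $T$ can have condition number arbitrarily close to one. Note also that $G$ only has to generate the same distribution as $T^{(D)}$. That distribution is the field generated by $T$, padded with independent standard Gaussian channels.

**Question 2:** How many blocks suffice for every admissible $k\times k$ convolution?

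Although the kernel has $k^2$ taps, the answer is linear in $k$.

**Theorem 2 (Simulating convolutions).** *Let $m\in\{1,2\}$ and $d\ge2$. Every admissible convolution $T$ on $2d$ channels with kernel size at most $k$ satisfies $\operatorname{depth}_d(T)=O(k)$.*

### 3.3 The Effect of Padding on Depth

**Question 3:** How much depth can extra channels save, if they must come out unchanged?

Running copies of a network side by side suggests a saving of $D/d$. In fact the quadratic saving allowed by Theorem 1 is always achievable.

**Theorem 3 (Padding).** *For all $m\ge1$ and $D\ge d\ge1$, if $\operatorname{depth}_d(T)=N<\infty$, then $\operatorname{depth}_D(T)=O(1+Nd^2/D^2)$.*

**Corollary 4.** *Let $m\in\{1,2\}$, $D\ge d\ge2$ and $k\ge1$. The maximum of $\operatorname{depth}_D(T)$ over admissible convolutions on $2d$ channels with kernel size at most $k$ is*
$$\Theta\!\left(1+\frac{kd^2}{D^2}\right).$$

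The upper bound combines Theorems 2 and 3. For the lower bound, any $T\ne I$ needs one block, and for $k\ge4$ we apply Theorem 1 with $N=\lfloor(k-1)/3\rfloor$.

**Remark (Zero padding).** If the new channels hold zeros, then $D=2d$ already gives constant depth. The map $\operatorname{diag}(T,T^{-1})$ sends $(x,0)$ to $(Tx,0)$, and it costs $O(1)$ blocks by Lemmas 2 and 3 below. For linear networks with Gaussian padding, constant depth requires $D$ of order $\sqrt k\,d$.

**Practical takeaways.** A spatial invertible convolution can do the work of order $k$ couplings, and enlarging the conditioners does not make up the difference. Extra noise channels do, at a quadratic rate. These conclusions concern exact representation, on the infinite grid or on periodic images that are large compared with the receptive field. We make no claim about approximation or training.

## 4 Proof of Theorem 1: Depth Lower Bounds

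We attach a skew-symmetric matrix to every factorization. It depends only on the product, and its rank bounds the number of factors from below.

Set $z_2=\dots=z_m=1$ and $z=z_1$. Let $t_1,\dots,t_M$, with $M=4Nd^2$, be the entries of the matrices $X_j(a)$ for $a\in\{2,\frac12,3,\frac13\}$. They arise from the weights by an invertible rational linear map, so they are algebraically independent.

Derivations extend along field extensions in characteristic zero. Hence there are derivations $\partial_1,\dots,\partial_M$ of $K=\mathbb R(z)$ that preserve $\mathbb R$, kill $z$, and act on $\mathbb Q(t_1,\dots,t_M)$ as the partial derivatives. Put $\delta f=(\partial_1f,\dots,\partial_Mf)^\top$, and apply $\delta$ to matrices entrywise.

For $u,v\in K^M$ let $u\wedge v=uv^\top-vu^\top$. For square matrices $\alpha,\beta$ with entries in $K^M$, let
$$\langle\alpha,\beta\rangle=\sum_{p,q}\alpha_{pq}\wedge\beta_{qp}.$$
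Like a trace, this is invariant under simultaneous conjugation. For a word $\mathbf g=(g_1,\dots,g_r)$ of invertible matrices, define
$$\omega(\mathbf g)=\sum_{i<j}\langle\xi_i,\xi_j\rangle,\qquad \xi_j=(g_1\cdots g_{j-1})\,(\delta g_j)g_j^{-1}\,(g_1\cdots g_{j-1})^{-1}.$$
If $g$ is the product of the word, the Leibniz rule gives $\sum_j\xi_j=(\delta g)g^{-1}$. So the concatenation of words with products $g$ and $h$ satisfies
$$\omega(\mathbf{gh})=\omega(\mathbf g)+\omega(\mathbf h)+\omega(g,h).\tag{1}$$
Padding every letter by an identity matrix does not change $\omega$.

**Lemma 1.** *Let $\mathbf g,\mathbf h$ be words with the same product. Suppose each letter is a unitriangular matrix over $\mathbb R[z^{\pm1}]$ or a real diagonal matrix of determinant one. Then $\omega(\mathbf g)-\omega(\mathbf h)$ does not depend on $z$.*

We use the following fact (Milnor, 1971, §§5 and 9). The Steinberg group $St(K)$ has generators $x_{ij}(f)$, for $i\ne j$ and $f\in K$. Its relations are
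$$x_{ij}(f)x_{ij}(f')=x_{ij}(f+f'),\qquad [x_{ij}(f),x_{jl}(f')]=x_{il}(ff')\quad(i\ne l),$$
$$[x_{ij}(f),x_{pq}(f')]=1\quad(j\ne p,\ i\ne q).$$
It maps to $GL(K)=\bigcup_nGL_n(K)$ by sending $x_{ij}(f)$ to the elementary matrix $e_{ij}(f)$. The kernel $K_2(K)$ is central. It is generated by the commutators of lifts of $\operatorname{diag}(f,f^{-1},1)$ and $\operatorname{diag}(f',1,f'^{-1})$, for $f,f'\in K^\times$.

*Proof of Lemma 1.* If all letters of a word are upper unitriangular for one ordering of the coordinates, then every $\xi_j$ is strictly upper triangular, and $\omega=0$. So by (1), we may split each unitriangular letter into elementary matrices without changing $\omega$. Splitting a real diagonal letter into real elementary matrices changes $\omega$ by a constant. We may therefore assume all letters are elementary.

By (1), pairs consisting of an element of $GL(K)$ and a skew $M\times M$ matrix form a group under
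$$(g,\alpha)(h,\beta)=(gh,\ \alpha+\beta+\omega(g,h)).$$
The pairs $(I,\alpha)$ are central, and $(g_1,0)\cdots(g_r,0)=(g_1\cdots g_r,\omega(\mathbf g))$. The matrices in each Steinberg relation are upper unitriangular for a common ordering. Hence $x_{ij}(f)\mapsto(e_{ij}(f),0)$ defines a homomorphism from $St(K)$ to this group.

For commuting $a,b$, the commutator of their lifts is $(I,\omega(a,b)-\omega(b,a))$. Our two words differ in $St(K)$ by an element of $K_2(K)$. It follows that $\omega(\mathbf g)-\omega(\mathbf h)$ is a finite sum of terms
$$\pm2\,\frac{\delta f}{f}\wedge\frac{\delta f'}{f'}.$$
Write $f=z^ap/q$, where $p,q$ are polynomials not vanishing at $0$. Then $\delta f/f=\delta p/p-\delta q/q$. This has no pole at $0$. It has none at $\infty$ either, because $\delta$ does not raise degrees. Thus $\omega(\mathbf g)-\omega(\mathbf h)$ has no pole at $0$ or $\infty$. Its entries are Laurent polynomials, so they are constant. ∎

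*Proof of Theorem 1.* By Lemma 1, the real matrix
$$Q(\mathbf g)=\omega(\mathbf g)|_{z=2}-\omega(\mathbf g)|_{z=3}$$
depends only on the product of the word. Evaluation at a nonzero rational point commutes with $\delta$, so we may evaluate the letters first. We compute $Q$ from two factorizations of the covariance.

*The competing network.* Suppose $G$ has $L$ blocks. Moving the diagonal parts to the right gives $G=F_1\cdots F_L\Delta$, with each $F_j$ additive and $\Delta$ real diagonal. The word
$$(F_1,\dots,F_L,\Delta^2,F_L^*,\dots,F_1^*)$$
has product $GG^*$, and $\det\Delta^2=1$. Its matrix $Q$ is a linear combination of terms $\delta p\wedge\delta q$. Here $p,q$ range over the diagonal entries of $\Delta^2$ and the entries of the off-diagonal parts of the $F_j$ at $2,\frac12,3,\frac13$. Therefore
$$\operatorname{rank}Q\le4LD^2+2D.\tag{2}$$

*The given network.* Now use $(E_1,\dots,E_N,E_N^*,\dots,E_1^*)$, padded to $2D$ channels. At $z=2$ this is an alternating word of $2N$ additive blocks, whose free entries are half of the variables $t_i$. At $z=3$ its free entries are the other half. So $Q$ is block diagonal with two blocks. The determinant of each is an integer polynomial in the corresponding variables. By algebraic independence, $Q$ is invertible provided this polynomial is nonzero. We evaluate it at the origin.

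Let $Y_j$ be the off-diagonal part of the $j$th letter, transposed if the letter is lower triangular. At the origin all conjugations disappear. So $\langle\xi_i,\xi_j\rangle$ is zero when $j-i$ is even, and equals $\sum_{p,q}\delta(Y_i)_{pq}\wedge\delta(Y_j)_{pq}$ when $j-i$ is odd. The block is thus $\pm J\otimes I_{d^2}$, where $J$ is the $2N\times2N$ matrix with
$$J_{ij}=\begin{cases}\operatorname{sign}(j-i)&j-i\text{ odd},\\0&j-i\text{ even}.\end{cases}$$
Suppose $Jx=0$. Since $(Jx)_j-(Jx)_{j+2}=2x_{j+1}$, we get $x_2=\dots=x_{2N-1}=0$. The first and last rows then give $x_{2N}=x_1=0$.

Hence $\operatorname{rank}Q=4Nd^2$, and (2) gives the stated bound. For $D=d$ it forces $L\ge N$. ∎

## 5 Proof of Theorem 2: Simulating Convolutions with Couplings

It is convenient to count triangular factors. Let $\ell(g)$ be the least number of invertible upper or lower triangular matrices with product $g$, over the ring in use. Let $\ell_r(g)=\ell(g\oplus I)$, where the padded matrix is $r\times r$. Both counts are subadditive and invariant under inversion.

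We start with two standard tools. The first is Vaserstein's form of the Whitehead lemma.

**Lemma 2.** *Let $U,V$ be $a\times a$ matrices over any ring, and put $g=I+UV$ and $h=I+VU$. If one of $g,h$ is invertible, so is the other, and*
$$\begin{bmatrix}g&0\\0&h^{-1}\end{bmatrix}=\begin{bmatrix}I&0\\-Vg^{-1}&I\end{bmatrix}\begin{bmatrix}I&U\\0&I\end{bmatrix}\begin{bmatrix}I&0\\V&I\end{bmatrix}\begin{bmatrix}I&-g^{-1}U\\0&I\end{bmatrix}.$$
*Consequently $\operatorname{diag}(g,g^{-1})$ is a product of four block unitriangular matrices for every invertible $g$, and $gh^{-1}\oplus I_a$ is a product of eight.*

*Proof.* Multiply out, using $h^{-1}=I-Vg^{-1}U$. For the first consequence take $V=I$. For the second, multiply the display by $\operatorname{diag}(h^{-1},h)$. ∎

**Lemma 3.** *The following hold over $R$.*

1. *Every invertible real matrix, in particular every permutation matrix, has $\ell\le3$.*
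2. *A matrix $g$ of determinant one is a product of $\ell(g)+8$ unitriangular matrices.*
3. *Every unitriangular matrix is a commutator $v\Lambda v^{-1}\Lambda^{-1}$, where $\Lambda=\operatorname{diag}(1,2,\dots)$.*
4. *Every admissible $T$ on $2D$ channels is a product of $O(1+\ell(T))$ linear blocks.*

*Proof.* (1) Add multiples of lower rows to higher rows so that all leading principal minors become nonzero. Then take an $LU$ decomposition.

(2) Collect the diagonal parts of the factors into one diagonal matrix of determinant one. It is a product of matrices $\operatorname{diag}(b_j,b_j^{-1})$ in positions $j,j+1$. Apply Lemma 2 to all odd $j$ at once, and then to all even $j$.

(3) For unitriangular $u$, solve $u\Lambda v=v\Lambda$ for a unitriangular $v$ by substitution. The only divisions are by nonzero integers $j-i$.

(4) A positive scalar costs two blocks, so by (2) it suffices to treat a unitriangular matrix. Such a matrix is an additive block times $\operatorname{diag}(u_1,u_2)$, with $u_1,u_2$ unitriangular. By (3),
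$$\operatorname{diag}(u_1,I)=\operatorname{diag}(v,v^{-1})\operatorname{diag}(\Lambda,I)\operatorname{diag}(v^{-1},v)\operatorname{diag}(\Lambda^{-1},I),$$
which costs ten blocks. The same holds for $\operatorname{diag}(I,u_2)$. ∎

The theorem rests on two structural lemmas. One factors $T$ using extra channels, and the other removes those channels.

**Lemma 4.** *If $m\le2$ and $T\in GL_n(R)$ has kernel size at most $k$, then $\ell_{8n}(T)=O(k)$.*

**Lemma 5.** *If $m\le2$, $n\ge4$ and $T\in SL_n(R)$, then $\ell(T)=O(1+\ell_{8n}(T))$.*

For Lemma 4 we single out one variable $z$, and take coefficients in $A=\mathbb R$ or $A=\mathbb R[z_1^{\pm1}]$. We first factor polynomial matrices, allowing denominators from $A$. We then clear the denominators, and finally treat negative powers of $z$.

### 5.1 Factoring with Denominators

For nonzero $f\in A$, the ring $A_f=A[1/f]$ is a principal ideal domain. Over such a ring, a nilpotent endomorphism of a finite free module is strictly triangular in some basis. Indeed, the kernels of its powers have torsion-free, hence free, successive quotients.

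**Lemma 6.** *Let $H\in GL_n(A[z])$ have degree at most $k$ and $H(0)=I$. For every nonzero $f_0\in A$ there is a nonzero $f\in A$, coprime to $f_0$, such that $H\oplus I_{3n}$ is a product of $O(k)$ invertible matrices over $A_f[z]$, each triangular or independent of $z$.*

*Proof.* We encode $H$ by a module with $n$ generators. For generic generators, the encoding splits into $k$ linear factors, and we can move to generic generators in $k$ cheap steps. The bases we use are those of the theory of controllability indices (Rosenbrock, 1970).

*Step 1: generic generators.* Put $w=1/z$ and $P=w^kH$. Since $\det H=1$, the matrix $P$ is a monic polynomial of degree $k$ in $w$ with determinant $w^{nk}$. Let
$$\mathcal M=A[w]^n/PA[w]^n,$$
and let $e$ be its standard $n$-tuple of generators. Then $(e,we,\dots,w^{k-1}e)$ is an $A$-basis of $\mathcal M$, and $w$ acts nilpotently. Triangularizing $w$ gives a chain of $A[w]$-module quotients
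$$\mathcal M=\mathcal M_k\to\mathcal M_{k-1}\to\dots\to\mathcal M_0=0,$$
with $\mathcal M_t$ free of rank $nt$ over $A$.

We seek $f$ and an $n$-tuple $y$ in $\mathcal M$ such that, over $A_f$:

- (i) for $0\le s\le k$, the tuples $w^je$ $(0\le j<s)$ and $w^jy$ $(0\le j<k-s)$ together form a basis of $\mathcal M$;
- (ii) for $1\le t\le k$, the tuples $w^jy$ $(0\le j<t)$ give a basis of $\mathcal M_t$.

Each condition asks that a determinant be a unit. This determinant is a polynomial over $A$ in the coordinates of $y$. We claim that it remains a nonzero polynomial under every $\mathbb R$-algebra homomorphism $\chi:A\to\mathbb C$.

For (i), take $y=w^se$. For (ii), the space $\mathcal M_t\otimes_\chi\mathbb C$ has dimension $nt$ and has $n$ generators over $\mathbb C[w]$. So $w$ has at most $n$ Jordan blocks, and its Jordan type dominates the partition $(t,\dots,t)$. By the Gerstenhaber–Hesselink theorem, the closure of a nilpotent conjugacy class contains every class of dominated type (Collingwood and McGovern, 1993, Theorem 6.2.5). A matrix of type $(t,\dots,t)$ has a basis as in (ii), and this property is open and invariant under conjugation. The claim follows.

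Take a finite nonempty set of homomorphisms $\chi$ that includes evaluation at each nonzero complex root of $f_0$. Choose real coordinates for $y$ at which none of the finitely many resulting polynomials vanishes. Let $f$ be the product of the determinants. It is nonzero and coprime to $f_0$. From now on we work over $A_f$.

*Step 2: relation matrices.* Suppose the elements $w^ja_i$ $(0\le j<\nu_i)$ form an $A_f$-basis of an $A_f[w]$-module. Expanding each $w^{\nu_i}a_i$ in this basis gives a relation among the $a_i$. Let $Y$ have these relations as columns. Row $i$ of $Y-\operatorname{diag}(w^{\nu_i})$ has degree less than $\nu_i$. So $\operatorname{diag}(z^{\nu_i})Y$ is a polynomial in $z$ with constant term $I$, and $\det Y\ne0$.

The cokernel of $Y$ is spanned over $A_f$ by the monomials corresponding to the basis, so it maps isomorphically onto the module. Thus the columns of $Y$ form a basis of all relations among the $a_i$.

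Apply this to the $s$th basis in (i). We obtain a $2n\times2n$ matrix $Y_s$, and we put
$$Z_s=\operatorname{diag}(z^sI,z^{k-s}I)\,Y_s.$$
All the $Y_s$ are bases of the relations among $(e,y)$, so they differ by right factors in $GL_{2n}(A_f[w])$. Since $\det Y_k=w^{nk}$, each $Z_s$ lies in $GL_{2n}(A_f[z])$, with $Z_s(0)=I$. The endpoints have the form
$$Z_k=\begin{bmatrix}H&*\\0&I\end{bmatrix},\qquad Z_0=\begin{bmatrix}I&0\\ *&H'\end{bmatrix}.$$

*Step 3: factoring $H'$.* By (ii), the relations among $y$ in $\mathcal M_t$ have a monic basis matrix $P_t$ of degree $t$. Here $P_0=I$ and $P_k=w^kH'$. Every relation in $\mathcal M_t$ also holds in $\mathcal M_{t-1}$, so $P_{t-1}^{-1}P_t$ is a polynomial in $w$. Comparing leading terms shows that it equals $wI-N_t$ for a matrix $N_t$ over $A_f$. Hence
$$H'=(I-zN_1)\cdots(I-zN_k).$$
Since $\det H'=1$, every factor has determinant one, so every $N_t$ is nilpotent. Each factor is therefore conjugate over $A_f$ to a unitriangular matrix. Thus $Z_0$ needs $O(k)$ factors of the permitted kinds.

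*Step 4: from $Z_{s-1}$ to $Z_s$.* It remains to show that the numbers of factors needed for $Z_s\oplus I_{2n}$ and $Z_{s-1}\oplus I_{2n}$ differ by $O(1)$. Write $Y_{s-1}=Y_sW$ and $\Gamma=\operatorname{diag}(zI,I)$. Then
$$zW=Z_s^{-1}\Gamma^2Z_{s-1}.$$
The left side has no power of $z$ above the first. The right side is a polynomial with constant term $\operatorname{diag}(0,I)$, and its upper left block is divisible by $z^2$. So, for matrices $C_i$ over $A_f$,
$$zW=\begin{bmatrix}0&zC_1\\zC_2&I+zC_3\end{bmatrix}.$$
The matrices $C_1,C_2$ are invertible because $W$ is. Multiplying out shows that $zW=b_1\Gamma^2b_2$, where
$$b_1=\begin{bmatrix}I&0\\C_3C_1^{-1}&I\end{bmatrix}\begin{bmatrix}I&zC_1\\0&I\end{bmatrix},\qquad b_2=\begin{bmatrix}-C_1C_2&0\\zC_2&I\end{bmatrix}.$$
Each $b_i$ needs two factors, and
$$Z_{s-1}b_2^{-1}=\Gamma^{-2}(Z_sb_1)\Gamma^2.$$
In particular, the upper right block of $Z_sb_1$ is divisible by $z^2$.

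We finish by applying the following observation twice. Let $Z\in GL_{2n}(A_f[z])$ have upper right block divisible by $z$. The upper left block $a$ of $Z(0)$ is then invertible. With $c=\operatorname{diag}(a,I)$, there is a polynomial matrix $X$ such that
$$Z=c(I+\Gamma X),\qquad \Gamma^{-1}Z\Gamma=c(I+X\Gamma).$$
By Lemma 2, after padding by $I_{2n}$ these two matrices differ by $O(1)$ factors. ∎

### 5.2 Clearing Denominators and Negative Powers

We now use the patching argument of Quillen (1976) and Suslin (1977), keeping count of the factors.

**Lemma 7.** *For $H$ as in Lemma 6, $\ell_{8n}(H)=O(k)$ over $A[z]$.*

*Proof.* Let $H\oplus I_{3n}=u_1\cdots u_L$ be a factorization over $A_f[z]$ from Lemma 6. We first show that for all large $\nu$,
$$p,q\in A[z],\quad p\equiv q\pmod{f^{2\nu}}\quad\Longrightarrow\quad\ell_{8n}\big(H(p)H(q)^{-1}\big)\le9L.\tag{3}$$
With $\gamma_j=u_1(q)\cdots u_{j-1}(q)$, telescoping gives
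$$H(p)H(q)^{-1}\oplus I_{3n}=\prod_{j=1}^L\gamma_j\,u_j(p)u_j(q)^{-1}\,\gamma_j^{-1}.$$
An invertible triangular matrix over $A_f[z]$ has diagonal independent of $z$. So $u_j(p)u_j(q)^{-1}=I+f^{2\nu}X_j$ with $X_j$ strictly triangular. If $u_j$ is independent of $z$, then $X_j=0$.

The matrix $X_j$ is $(p-q)/f^{2\nu}\in A[z]$ times a fixed matrix polynomial in $p,q$ over $A_f$. Hence the denominators of $X_j$ and $\gamma_j^{\pm1}$ are bounded independently of $\nu,p,q$. For large $\nu$, both $U=f^\nu\gamma_jX_j$ and $V=f^\nu\gamma_j^{-1}$ have entries in $A[z]$. The $j$th factor above is $I+UV$, while $I+VU$ is unitriangular. Lemma 2 now proves (3).

Apply Lemma 6 twice to obtain factorizations with coprime denominators $f_1,f_2$. Take $\nu$ large enough for both. Write $1=af_1^{2\nu}+bf_2^{2\nu}$ and put $q=af_1^{2\nu}z$. Then (3) applies to both factors in
$$H(z)=\big(H(z)H(q)^{-1}\big)\big(H(q)H(0)^{-1}\big).\qquad∎$$

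*Proof of Lemma 4.* Write $R=A[z^{\pm1}]$. It suffices to prove
$$\ell_{8n}(T)\le\ell_{8n}(T|_{z=1})+O(k),\tag{4}$$
since $m$ applications of (4) leave a real matrix. Multiplying by a scalar power of $z$ costs one factor. So assume $T$ is a polynomial in $z$ of degree at most $k$. Its determinant is a unit of $A$ times $z^r$, with $r\le nk$.

We extract rank-one factors, as in the theory of filter banks (Vaidyanathan and Chen, 1995). If $r>0$, then $T(0)$ is singular. Since $A$ is a principal ideal domain, there are $u,v\in A^n$ with $v^\top T(0)=0$ and $v^\top u=1$. The matrix $\Pi=I+(z-1)uv^\top$ has determinant $z$ and inverse $I+(z^{-1}-1)uv^\top$. So $\Pi^{-1}T$ is again a polynomial of degree at most $k$. Repeating gives
$$T=\Pi_1\cdots\Pi_rH_0,\qquad H_0\in GL_n(A[z]),\quad\deg H_0\le k,\quad H_0(1)=T(1).$$

Split the $\Pi_i$ into at most $k$ consecutive groups of at most $n$ factors. For one group, let $U$ have columns $(z-1)u_i$ and let $V$ have rows $v_i^\top$, completed by zeros to $n\times n$ matrices. Let $C_+$ be the strictly upper triangular part of $C=VU$. Expanding the product of the group gives $I+U(I-C_+)^{-1}V$. By Lemma 2, after padding it differs by eight factors from
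$$I+(I-C_+)^{-1}VU=(I-C_+)^{-1}(I+C-C_+).$$
This is a product of two triangular matrices with diagonal entries $1$ or $z$. Hence $\ell_{8n}(\Pi_1\cdots\Pi_r)\le10k$.

Finally, put $H=H_0H_0(0)^{-1}$, so that $H_0=H(z)H(1)^{-1}T(1)$. Lemma 7 bounds the cost of $H(z)$, and evaluating that factorization bounds the cost of $H(1)$. This proves (4). ∎

### 5.3 Removing the Extra Channels

A column over a ring $S$ is *unimodular* if it has a left inverse. The ring has *stable rank at most 3* if, for every unimodular column $(a_1,\dots,a_r)$ with $r\ge4$, some column $(a_i+b_ia_r)_{i<r}$ is unimodular. This property passes to direct products. We use three published results.

- A commutative Noetherian ring of Krull dimension at most two has stable rank at most 3 (Bass, 1964).
- If $S$ has stable rank at most 3, so does every full matrix ring over $S$ (Vaserstein, 1971).
- If $S$ has stable rank at most 3, $g\in GL_4(S)$, and some $g\oplus I$ is a product of elementary matrices, then $g$ is such a product in $GL_4(S)$ (Vaserstein, 1969).

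*Proof of Lemma 5.* We record two consequences for rings $S$ of stable rank at most 3.

(a) *For $r\ge4$, every $g\in GL_r(S)$ equals $b(h\oplus1)$, where $b$ is a product of four unitriangular matrices.* Use the last row to make the first $r-1$ entries of the last column unimodular. Use the other rows to make its last entry one. Then clear the rest of the last column, and finally the rest of the last row. Each step is a unitriangular left multiplication.

(b) *For fixed $r$ and $j$ there is a $j'$, independent of $S$, with the following property. If $g\in GL_4(S)$ and $g\oplus I_{r-4}$ is a product of $j$ elementary matrices, then $g$ is a product of $j'$.* We use the product-ring argument of van der Kallen (1982). If (b) fails, choose examples $(S_i,g_i)$ in which $g_i$ needs more than $i$ factors. Over $\prod_iS_i$, the matrix $(g_i)_i\oplus I$ is a product of at most $jr^2$ elementary matrices. By the third result above, $(g_i)_i$ is a finite product of elementary matrices. Projecting to $S_i$ for large $i$ gives a contradiction.

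Now let $L=1+\ell_{8n}(T)$ and $\beta=\lfloor n/4\rfloor$. Applying (a) over $R$ at most three times reduces $T$ to a matrix $T_0\in SL_{4\beta}(R)$, at a cost of $O(1)$ factors. Since $8n\le56\beta$, we have $\ell_{56\beta}(T_0)=O(L)$. Put $S=R^{\beta\times\beta}$ and regard $T_0$ as an element of $GL_4(S)$.

By Lemma 3(2), $T_0\oplus I\in GL_{56}(S)$ is a product of $O(L)$ matrices that are unitriangular over $R$. Each is a unitriangular matrix over $S$ times a diagonal matrix over $S$. The 56 diagonal entries are commutators, by Lemma 3(3). Moreover,
$$\operatorname{diag}([a,b],1)=\operatorname{diag}(a,a^{-1})\operatorname{diag}(b,b^{-1})\operatorname{diag}((ba)^{-1},ba).$$
So Lemma 2 gives $T_0\oplus I=e_{L'}\cdots e_1$, with $L'=O(L)$ and each $e_j$ elementary over $S$.

By repeated use of (a), write
$$e_j\cdots e_1=b_j(h_j\oplus I),$$
where $h_j\in GL_4(S)$ and $b_j$ is a product of $O(1)$ elementary matrices over $S$. At the ends take $b_0=b_{L'}=I$, $h_0=I$ and $h_{L'}=T_0$. Then
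$$h_jh_{j-1}^{-1}\oplus I=b_j^{-1}e_jb_{j-1}.$$
By (b), each $h_jh_{j-1}^{-1}$ is a product of $O(1)$ elementary matrices in $GL_4(S)$. These are unitriangular over $R$. Multiplying over $j$ gives $\ell(T_0)=O(L)$. ∎

*Proof of Theorem 2.* Rescale $T$ to have determinant one, at a cost of two blocks. Lemmas 4 and 5, with $n=2d$, give $\ell(T)=O(k)$. Lemma 3(4) converts this factorization into $O(k)$ couplings. ∎

## 6 Proof of Theorem 3: Trading Channels for Depth

Let $S=R^{2d\times2d}$, and think of each coordinate over $S$ as a wire carrying $2d$ channels. Among $O(p)$ wires there is room for order $p^2$ crossings. Each crossing can apply a different convolution, and all of them together cost only three triangular factors. The idea of storing one parameter per crossing is borrowed from spectral networks (Gaiotto et al., 2013). For savings that are linear in the number of wires, see Gvozdevsky (2020).

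**Lemma 8.** *Let $g$ be a product of at most $p^2$ commutators of invertible elements of $S$. Then $\operatorname{diag}(g,1,\dots,1)\in GL_{5p}(S)$, viewed over $R$, has $\ell=O(1)$.*

*Proof.* Let $\mathcal U$ be the upper unitriangular subgroup of $GL_{5p}(S)$. For invertible $a\in S$, let $\sigma_i(a)$ and $\lambda_i(a)$ act on coordinates $i,i+1$ by
$$\begin{bmatrix}0&-a^{-1}\\a&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&0\\a&1\end{bmatrix},$$
respectively. Then
$$\lambda_i(a)=e_{i,i+1}(a^{-1})\,\sigma_i(a)\,e_{i,i+1}(a^{-1})\in\mathcal U\sigma_i(a)\,\mathcal U.\tag{5}$$

*The crossings are cheap.* Call the first $2p$ wires carriers and the last $3p$ helpers. Using matrices $\sigma_i(a)$, move the last carrier past all the helpers, then the preceding carrier, and so on. Each crossing has its own parameter $a$. Let $\mu_j$ be the monomial matrix of the first $j$ crossings. Let $\tau_j$ be the same product with every $\sigma$ replaced by $\lambda$. We claim that $\tau_j\in\mathcal U\mu_j\mathcal U$.

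Let the next crossing be $\sigma=\sigma_i(a)$. By (5) and induction, it suffices to show that $\sigma u\mu_j\in\mathcal U\sigma\mu_j\mathcal U$ for every $u\in\mathcal U$. Write $u=u'e_{i,i+1}(b)$, where $u'\in\mathcal U$ has zero $(i,i+1)$ entry. Then
$$\sigma u\mu_j=(\sigma u'\sigma^{-1})\,\sigma\mu_j\,\big(\mu_j^{-1}e_{i,i+1}(b)\mu_j\big).$$
The first factor lies in $\mathcal U$. The last is elementary, and its indices are the original positions of the two wires now crossing. The carrier started before the helper, so this factor also lies in $\mathcal U$. This proves the claim. Every $\tau_j$ is lower unitriangular, so the final matrix $\mu$ has $\ell(\mu)\le3$.

*Choosing the parameters.* A crossing multiplies the carrier on the left by $a$, and the helper by $-a^{-1}$. Pair the carriers consecutively. In each pair, let the first carrier to move use $a_1,\dots,a_{3p}$, and let the second use $a_1^{-1},\dots,a_{3p}^{-1}$. The helpers come out unchanged, and the two carriers are multiplied by
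$$a_{3p}\cdots a_1\qquad\text{and}\qquad a_{3p}^{-1}\cdots a_1^{-1}.$$
Choose each triple $(a_{3j},a_{3j-1},a_{3j-2})$ of the form $(x,y,x^{-1}y^{-1})$. It contributes $[x,y]$ to the first product and $1$ to the second. So each pair can produce any product of $p$ commutators.

Write $g=g_1\cdots g_p$, with each $g_j$ such a product. For suitable parameters, $\mu$ equals $\operatorname{diag}(g_1,\dots,g_p,1,\dots,1)$ up to permutation matrices on both sides. This diagonal matrix therefore has $\ell=O(1)$.

*Collecting the product.* Put $h_j=g_j\cdots g_p$ and $h=\operatorname{diag}(h_2,\dots,h_p)$. Since $g_j=h_jh_{j+1}^{-1}$, with $h_{p+1}=1$,
$$\operatorname{diag}(g_1,\dots,g_p,I_{p-1})=\operatorname{diag}(g,I_{2p-2})\operatorname{diag}(1,h,h^{-1})\operatorname{diag}(h^{-1},1,h).$$
The last two factors have $\ell\le4$ by Lemma 2. ∎

*Proof of Theorem 3.* If $D<5d$, pad the original network, whose depth is $N\le25Nd^2/D^2$. Otherwise put $p=\lfloor D/(5d)\rfloor\ge D/(10d)$, so that $5p$ wires fit into $2D$ channels.

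Write $T=F_1\cdots F_N\Delta$, with each $F_j$ additive and $\Delta$ real diagonal. Every additive block $F$ is a commutator in $S^\times$, since conjugating it by $\operatorname{diag}(I,2I)$ or $\operatorname{diag}(2I,I)$ gives $F^2$. Apply Lemma 8 to consecutive groups of at most $p^2$ blocks, and permute the channels into place. This gives
$$\ell(T^{(D)})=O(1+N/p^2)=O(1+Nd^2/D^2).$$
Lemma 3(4) completes the proof. ∎

## 7 Conclusion

The constant cost of a $1\times1$ convolution is the case $k=1$ of a general law: a $k\times k$ convolution on $2d$ channels, padded to $2D$, costs $\Theta(1+kd^2/D^2)$ convolutional couplings in the worst case. The lower bound and the padding theorem hold in every spatial dimension. We have proved the $O(k)$ simulation only for $m\le2$ and $d\ge2$, and its constant is not explicit. Extending it to volumes and video would require a substitute for triangularizing nilpotent matrices over a principal ideal domain.
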